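# Limits of the Extended Glivenko–Cantelli Theorem in Lipschitz Regression with Arbitrary Design

Claude

*Autonomous unpublished manuscript*

*We study uniform estimation of the error distribution function when the regression function is Lipschitz, the design on [0, 1] is arbitrary, and the error is independent of the covariate and has bounded density and variance. The minimax rate is exactly $n^{-1/3}(\log n)^{-2/3}$, and no rate of smaller order can be guaranteed almost surely at every fixed distribution. These lower bounds use designs with gaps. Nevertheless, no fixed distribution is hard at all sample sizes: one estimator has risk $O(n^{-1/2}\log^2 n)$ at some power of two $n$ in every interval $[N,N^{3/2}]$ with $N$ large. The exponent $3/2$ cannot be reduced.*

**Keywords** Glivenko–Cantelli theorem; Individual lower bound; Minimax rate; Nonparametric regression; Residuals.

**Mathematical Subject Classification** Primary 62G08; Secondary 62C20, 62G30, 60F15.

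## 1. Introduction

Let $(X_i,Y_i)$, $i\ge1$, be independent observations from the model
$$Y=m(X)+\varepsilon ,$$
where $X\in[0,1]$, the function $m$ is unknown, and the centered error $\varepsilon$ has distribution function $G$ and density $g$. We wish to estimate $G$ in the supremum norm $\|\cdot\|$.

If the errors were observed, their empirical distribution function would be within $o(n^{-b})$ of $G$ almost surely (a.s.) for each $b<1/2$. Cheng et al. (2014) prove a counterpart for the residuals of the Nadaraya–Watson estimator $m_n$. At their largest admissible bandwidth, $(\log n/n)^{1/3}$, it says that if $g$ is bounded and
$$\|m_n-m\|=O\big((\log n/n)^{1/3}\big)\quad a.s., \tag{1.1}$$
then the error is $o(n^{-b})$ a.s. for each $b<1/3$. The rate in (1.1) is the one associated with a Lipschitz $m$.

Root-$n$ results are known under more regularity; see Akritas and Van Keilegom (2001) and Müller et al. (2004, 2009). The last of these papers needs a Hölder continuous $g$, a regression function of smoothness above $3/2$, and a design density bounded away from zero. Efromovich (2005) obtains oracle rates for a smooth $g$, and Drees et al. (2014) treat one-sided errors. We know of no published lower bound that explains the exponent $1/3$.

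This paper determines how far that exponent can be improved when $m$ is Lipschitz, $g$ and the error variance are bounded, $\varepsilon$ is independent of $X$, and the design is unrestricted. If a bound is to hold for all large $n$, the best rate is that of (1.1) divided by exactly one factor $\log n$. If it is to hold infinitely often, every exponent $b<1/2$ is attainable. We also find the sharp exponent governing the wait for the next such sample size.

Both answers come from nearly periodic oscillations of $g$. Their phase can be hidden by moving $m$ through whole periods across gaps of the design. But once $m$ is known to within one period, the same oscillations locate it much more precisely.

Several tools are borrowed. Moment matching and unbiased estimation of approximating polynomials come from Lepski et al. (1999) and Cai and Low (2011); see also Han et al. (2020). To get the exact logarithm, we apply the polynomial correction on several spatial scales at once. Lower bounds at a fixed distribution follow the viewpoint of Antos et al. (2000). Loss of phase under unknown shifts is familiar from multi-reference alignment (Bandeira et al., 2017), and Hall and Van Keilegom (2009) exploit irregular errors to speed up regression. Choosing a fit by multiscale conditions on its residuals follows Davies and Kovac (2001).

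Section 2 lists the assumptions and the three theorems. Section 3 proves them.

## 2. Basic Assumptions and Main Results

Let $\mathcal P$ be the set of laws of $(X,Y)$ under which $X\in[0,1]$, $\varepsilon$ is independent of $X$, and
$$|m(x)-m(x')|\le|x-x'|,\qquad E\varepsilon=0,\qquad E\varepsilon^2\le1,\qquad g\le1. \tag{2.1}$$
Put
$$\beta_n:=\Big(\frac{\log n}{n}\Big)^{1/3},\qquad r_n:=\frac{\beta_n}{\log n}=n^{-1/3}(\log n)^{-2/3}.$$
An estimator $T_n$ uses the first $n$ observations and need not be a distribution function. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Theorem 2.1.** *For all large $n$,*
$$c\,r_n\le\inf_{T_n}\sup_{P\in\mathcal P}E\|T_n-G\|\le C\,r_n .$$
*Moreover, there are estimators $\tilde G_n$ with $\limsup_n\|\tilde G_n-G\|/r_n\le C$ a.s. for every $P\in\mathcal P$.*

A minimax lower bound lets the distribution change with $n$, so it does not by itself limit a theorem of Glivenko–Cantelli type. The next result does.

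**Theorem 2.2.** *Let $0<c_n\to0$. There is a compact set $\mathcal X\subset[0,1]$ of measure at least $1/2$ with the following property. For any estimators $T_n$, there are a law $P\in\mathcal P$ with $X$ uniform on $\mathcal X$, and a nonrandom infinite set of integers, such that a.s., for all large $N$ in that set,*
$$\|T_N-G\|>c_Nr_N \tag{2.2}$$
*and*
$$\|T_n-G\|>r_N/\log^2N\quad\text{for every power of two } n\le N. \tag{2.3}$$

**Theorem 2.3.** *There are estimators $G_n^*$ and an absolute constant $N_0$ with the following property. For every $P\in\mathcal P$ and $N\ge N_0$, there is a power of two $n\in[N,N^{3/2}]$, depending only on $G$ and $N$, for which*
$$E\|G_n^*-G\|\le Cn^{-1/2}\log^2n. \tag{2.4}$$
*Consequently, $\liminf_n n^b\|G_n^*-G\|=0$ a.s. for every $P\in\mathcal P$ and $b<1/2$.*

**Note 1.** The exponent $3/2$ is sharp. Let $1<\kappa<3/2$. By (2.3), the error is at least $n^{-\kappa/3-o(1)}$ at every power of two in $[N^{1/\kappa},N]$, and $\kappa/3<1/2$. We count only powers of two so that an estimator cannot succeed by trying a different guess at each of very many sample sizes.

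**Note 2.** The design in Theorem 2.2 is known and has density at most 2, but its support has gaps. We claim no lower bound for independent errors together with a design density bounded away from zero. In the model of Cheng et al. (2014), which asks only that $E(\varepsilon|X)=0$, Theorem 2.2 also holds with $X$ uniform on $[0,1]$; see Note 3.

## 3. Proofs

Throughout, $n$ is large and $L=\log n$. Let $\mathcal B_\lambda$ be the space of bounded functions whose Fourier transform is supported in $[-\lambda,\lambda]$. We use three known facts. Part (a) below consists of the classical inequalities of Bernstein and Bohr, (b) follows from Massart (1990), and (c) is Nemirovski's inequality (Dümbgen et al., 2010).

**Lemma 3.1.**

(a) *If $f\in\mathcal B_\lambda$, then $\|f'\|\le\lambda\|f\|$. If in addition the transform of $f$ vanishes on $(-\lambda/4,\lambda/4)$, then $\|f'\|\ge c\lambda\|f\|$.*

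(b) *The empirical distribution function $G_k$ of $k$ independent draws from $G$ satisfies $E\|G_k-G\|^2\le1/k$.*

(c) *Independent centered vectors $\xi_j\in\mathbb R^p$ satisfy $E\|\sum_j\xi_j\|_\infty^2\le C\log(2p)\sum_jE\|\xi_j\|_\infty^2$.*

### 3.1. The lower bounds

Let $\Theta$ be the set of pairs $(m,g)$ satisfying (2.1), with the metric $\|m-m'\|+\|g-g'\|_1$. It is complete, since the variance bound passes to limits and makes first moments uniformly integrable.

Call $(m_0,g_0)\in\Theta$ *regular* if $\mathrm{Lip}(m_0)<1$, $\|g_0\|<1$, and $g_0$ is the density of $\tau Z+V$. Here $\tau>0$, $Z$ is standard normal, and $V$ is independent of $Z$ and has a compactly supported characteristic function.

Regular pairs are dense. Indeed, shrink $m$ slightly and mix $g$ with a small amount of $N(0,1/2)$. Then convolve with the law of $\tau(Z+V_0)$, where $\tau$ is small and $V_0$ is independent of $Z$ with density proportional to $(\sin x/x)^4$.

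Let $J=\lceil1/\beta_n\rceil$, $h=1/J$, and
$$\mathcal X(n,\eta):=\bigcup_{j=0}^{J-1}[(j+\eta)h,(j+1-\eta)h].$$

**Lemma 3.2.** *Fix a regular pair $(m_0,g_0)$ and $a\in(0,1)$ with $(1+a)\|g_0\|\le1$. There are $C_0,\gamma_0>0$ and $\zeta_n\to0$, depending only on these, such that the following holds. Let $0<\eta\le1/4$ and $0<\gamma\le\gamma_0\eta$. Let $X$ have a density that is at most 2 and vanishes off $\mathcal X(n,\eta)$. Given finitely many estimators $T^{(l)}$ based on $n$ observations, and numbers $x_l>0$, there is $(m,g)\in\Theta$ with $\|m-m_0\|\le\beta_n$, $\|g-g_0\|_1\le a$, and*
$$P\big(\|T^{(l)}-G\|\le x_l\text{ for some }l\big)\le\frac{C_0}{\gamma r_n}\sum_lx_l+\zeta_n .$$

*Proof.* Take $\gamma_0=\min\{\tau/10,\,1-\mathrm{Lip}(m_0)\}$, $k=\lceil L\rceil$ and $\delta=\gamma h/k$, so that $\gamma r_n/2\le\delta\le r_n$. For $\theta\in[0,1)$ let
$$g_\theta(t):=g_0(t)\{1+a\cos2\pi(t/\delta+\theta)\}.$$
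The characteristic function of $g_0$ vanishes near $\pm2\pi/\delta$. Hence $g_\theta$ is a density with the same mean and variance as $g_0$, and $g_\theta\le1$.

The continuous function $g_0$ is bounded below on some fixed interval. Within that interval, integrate $g_\theta-g_{\theta'}$ over a half period on which it has constant sign. This gives
$$\|G_\theta-G_{\theta'}\|\ge c_0\,\delta\,|\sin\pi(\theta-\theta')|,$$
with $c_0=c_0(g_0,a)>0$. Therefore, for any function $F$,
$$\mathrm{Leb}\{\theta:\|F-G_\theta\|\le x\}\le C_0x/(\gamma r_n). \tag{3.1}$$

Let $b_k$ be the density of a sum of $k$ independent uniform variables on $[-1/2,1/2]$. Let $\pi_\theta$ put mass $b_k(\theta+i)$ at $\delta(\theta+i)$, $i\in\mathbb Z$. The Fourier transform of $b_k$ has zeros of order $k$ at the nonzero multiples of $2\pi$. Poisson summation thus gives the classical spline identity
$$\sum_i(\theta+i)^lb_k(\theta+i)=\int x^lb_k(x)\,dx,\qquad0\le l<k.$$
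So $\pi_\theta$ is a probability on $[-\gamma h/2,\gamma h/2]$ whose moments of order less than $k$ do not depend on $\theta$.

Let $v_j$ equal 1 on the $j$th interval of $\mathcal X(n,\eta)$, vanish off $[jh,(j+1)h]$, and be linear in between. Draw the $u_j$ independently from $\pi_\theta$ and set $m=m_0+\sum_ju_jv_j$. The added term has Lipschitz constant at most $\gamma/(2\eta)$, so $(m,g_\theta)\in\Theta$. Let $\bar P_\theta$ be the law of the sample, averaged over $u$. We claim that
$$\sup_\theta d_{TV}(\bar P_\theta,\bar P_0)\le\zeta_n\to0. \tag{3.2}$$

When $X$ is in the $j$th interval, $Y-m_0(X)$ has conditional density
$$g_\theta(y-u_j)=g_0(y-u_j)\{1+a\cos(2\pi y/\delta)\}. \tag{3.3}$$
The factor in braces involves neither $\theta$ nor $u$. Suppose we are given $4n$ Gaussian observations $(X_i,\sum_ju_jv_j(X_i)+\tau Z_i)$. Add an independent copy of $V$ to each response. Keep a pair whose new response is $y$ with probability $\{1+a\cos(2\pi y/\delta)\}/(1+a)$, and then add $m_0(X_i)$ to its response.

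By (3.3), each pair is kept with probability $1/(1+a)$, whatever $X_i$ and $u$ are, and the kept pairs follow the model $(m,g_\theta)$. At least $n$ are kept, except with probability at most $e^{-n/2}$. It thus suffices to prove (3.2) for the Gaussian observations.

Condition on their design. With probability tending to one, uniformly over the allowed designs, every cell contains $N_j\le16nh$ points. The cells are independent. In cell $j$ a sufficient statistic has law $N(U,1)$, where $U=\sqrt{N_j}\,u_j/\tau$ and
$$U^2\le4\gamma^2nh^3/\tau^2\le e^{-3}k.$$
Its mixture density relative to $N(0,1)$ is $\sum_lE(U^l)\mathrm{He}_l/l!$, where the Hermite polynomials $\mathrm{He}_l$ are orthogonal with squared norms $l!$. The terms with $l<k$ do not depend on $\theta$. So the total variation distance in one cell is at most
$$\Big\{\sum_{l\ge k}(e^{-3}k)^l/l!\Big\}^{1/2}\le\Big\{\sum_{l\ge k}e^{-2l}\Big\}^{1/2}\le2/n.$$
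Summing over the $J=o(n)$ cells proves (3.2).

By (3.2), Fubini's theorem and (3.1), the asserted probability bound holds on average over $u$ and a uniform $\theta$. It therefore holds for some $(\theta,u)$. □

**Proof of the lower bound in Theorem 2.1.** Fix a regular pair and an admissible $a$. Apply Lemma 3.2 with $\eta=1/4$, $\gamma=\gamma_0/4$, $X$ uniform on $\mathcal X(n,1/4)$, one estimator, and $x_1=\gamma r_n/(2C_0)$. □

**Proof of Theorem 2.2.** Choose $n_1<n_2<\cdots$ with $c_{n_l}\le8^{-l}$ and $\log n_l\ge8^l$. Put $\eta_l=2^{-l-2}$ and $\mathcal X=\bigcap_l\mathcal X(n_l,\eta_l)$. This compact set has measure at least $1-2\sum_l\eta_l=1/2$. Let $X$ be uniform on it.

Let $F_l$ be the event that (2.2) and (2.3) hold with $N=n_l$. The law of a finite sample is continuous in total variation as a function of $(m,g)$, and $G$ is continuous in the supremum norm. Since $F_l$ is defined by finitely many strict inequalities, $P_{m,g}(F_l)$ is lower semicontinuous. Hence the sets
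$$O_q:=\{(m,g)\in\Theta:\ P_{m,g}(F_l)>1-2^{-q}\text{ for some }l\ge q\}$$
are open.

They are also dense. Fix a regular pair and a small $a$, and apply Lemma 3.2 with $n=n_l$, $\eta=\eta_l$ and $\gamma=4^{-l}$, where $l$ is large. We obtain a pair within distance $a+\beta_{n_l}$ for which
$$P(F_l^c)\le C_04^l\,(c_{n_l}+2/\log n_l)+\zeta_{n_l}\to0 .$$
By Baire's theorem, some pair lies in every $O_q$. For this pair choose $l_q\ge q$ with $P(F_{l_q}^c)<2^{-q}$, and apply the Borel–Cantelli lemma. □

**Note 3.** Let $X$ instead be uniform on $[0,1]$. Let the error have density $g$ when $X\in\mathcal X$ and be standard normal otherwise. Then $E(\varepsilon|X)=0$, and the error distribution function is $|\mathcal X|G+(1-|\mathcal X|)\Phi$. Estimating it is equivalent to estimating $G$, up to a factor 2.

Only the Gaussian reduction changes. When $X_i\notin\mathcal X$, add $N(0,1-\tau^2)$ noise and keep the pair with probability $1/(1+a)$. In the sufficient statistic, $N_j$ becomes $\sum_iv_j(X_i)^2\le N_j$. So (2.2) and (2.3) hold for this model too. One may also impose $\int t^4g\le3$, by using $(\sin x/x)^6$ for $V_0$. The example then has a uniform design, a Lipschitz $m$ and bounded conditional fourth moments, which is a standard setting for (1.1).

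### 3.2. The upper bound in Theorem 2.1

Let $H(x)=\int_{-\infty}^xH'$, where $H'$ is an even Schwartz function whose Fourier transform equals 1 on $[-1/2,1/2]$ and 0 off $[-1,1]$. Put $G^{[\lambda]}(t):=EH(\lambda(t-\varepsilon))$. Since $g\le1$,
$$G^{[\lambda]}\in\mathcal B_\lambda,\qquad\|G^{[\lambda]}-G\|\le C/\lambda,\qquad\|(G^{[\lambda]})'\|\le C. \tag{3.4}$$
Condition on the design and relabel it so that $X_1\le\dots\le X_n$. The errors remain i.i.d. Write $\beta=\beta_n$, $K=\lceil\log_2L\rceil$ and $\Omega=\gamma/r_n$, where $\gamma\in(0,1)$ is a small absolute constant chosen below.

**Step 1: blocks.** Let $N$ be the power of two in $[n\beta,2n\beta)$. Form $\lfloor n/N\rfloor\ge1/(4\beta)$ disjoint blocks of $N$ consecutive indices. The *span* of a set of indices is the diameter of its design points. The spans of the blocks sum to at most 1, so at least $1/(8\beta)$ blocks have span at most $8\beta$. We retain only these.

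Fix a retained block $B_0$. For $1\le k\le K$, let $B_k$ be the first or second half of $B_{k-1}$, whichever has smaller span, and let $S_k$ be the other half. Then $B_k$ has $N2^{-k}$ elements and span at most $8\beta2^{-k}$. Let $S_k'$ consist of the elements of $S_k$ in even positions, and $S_k''$ of those in positions $1\bmod4$. Put $M_k=|S_k'|=N2^{-k-1}$.

From the elements of $S_1$ in positions $3\bmod4$, form $\lceil16L\rceil$ disjoint groups of size at least $c\beta^{-2}$. Let $\tilde m$ be the median of their mean responses. By the inequalities of Chebyshev and Hoeffding, with probability at least $1-1/n$,
$$\max_{i\in B_0}|\tilde m-m(X_i)|\le C\beta\quad\text{in every retained block}. \tag{3.5}$$
We condition also on these pilot observations and assume (3.5).

**Step 2: the block estimator.** Put $Z_{1j}=Y_j-\tilde m$ for $j\in S_1'$. For $k\ge2$, take the increasing bijection $\sigma:S_k'\to S_{k-1}''$ and put $Z_{kj}=Y_j-Y_{\sigma(j)}$ for $j\in S_k'$. These variables are independent and have variances at most 2. Their means $\mu_{kj}$ satisfy
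$$\Omega|\mu_{kj}|\le a_k:=C\gamma L2^{-k},$$
with $C$ independent of $\gamma$.

Let $\theta_k=M_k^{-1}\sum_j\mu_{kj}$. Comparing within consecutive groups of four shows that the averages of $m$ over $S_k'$ and $S_k''$ differ by at most $C\beta/N$. Also, $B_{K-1}$ has span at most $16r_n$. Telescoping gives
$$\Big|\tilde m+\sum_{k=1}^K\theta_k-m(X_i)\Big|\le Cr_n,\qquad i\in B_K. \tag{3.6}$$

Let $d_k=\lceil\sqrt\gamma L2^{-k}\rceil$, and let $\Pi_k(z)=\sum_{l\le d_k}c_{kl}z^l$ be the part of degree at most $d_k$ of
$$\prod_{j\in S_k'}(1+zZ_{kj}/M_k).$$
With $\partial=d/dt$, define
$$F(t):=\frac1{|B_K|}\sum_{i\in B_K}H\big(\Omega(t-Y_i+\tilde m)\big),\qquad\tilde F:=\Pi_1(\partial)\cdots\Pi_K(\partial)F.$$
The objects $F,\Pi_1,\dots,\Pi_K$ are independent.

**Step 3: bias.** Say that a polynomial $A$ in $\partial$ is *$\rho$-close to $s$* if
$$\|Af-f(\cdot+s)\|\le\rho\|f'\|/\Omega\quad\text{for all }f\in\mathcal B_\Omega.$$
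By Lemma 3.1(a), this implies $\|(Af)'\|\le(1+\rho)\|f'\|$. Hence a product of polynomials that are $\rho_j$-close to $s_j$ is $\{\prod_j(1+\rho_j)-1\}$-close to $\sum_js_j$.

By Taylor's formula, $1+s\partial$ is $(s\Omega)^2/2$-close to $s$. The polynomial $E\Pi_k$ is the truncation of $\prod_j(1+z\mu_{kj}/M_k)$, whose $l$th coefficient is at most $(a_k/\Omega)^l/l!$ in absolute value. So $(E\Pi_k)(\partial)$ is $\rho_k$-close to $\theta_k$, where
$$\rho_k=\exp\{a_k^2/(2M_k)\}-1+\sum_{l>d_k}a_k^l/l!.$$
Take $\gamma$ so small that $ea_k\le d_k/2$. Then $\rho_k\le CL^2/N+2^{-d_k}$. Since $d_k\ge\sqrt\gamma\,2^{K-k-1}$, the sum $\sum_k\rho_k$ is bounded in terms of $\gamma$ alone.

The function $f:=EF$ is the average of $G^{[\Omega]}(\cdot-m(X_i)+\tilde m)$ over $i\in B_K$, so $\|f'\|\le C$. By (3.4) and (3.6),
$$\|E\tilde F-G\|\le C(\gamma)\,r_n. \tag{3.7}$$

**Step 4: variance.** Expand $c_{kl}$ in the centered variables $Z_{kj}-\mu_{kj}$. Products over distinct index sets are orthogonal, and $2\Omega^2/M_k\le4\gamma^2L2^k$. Writing $\|\cdot\|_2$ for the root mean square, we get
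$$\Omega^l\|c_{kl}\|_2\le\sum_{q=0}^l\frac{(4\gamma^2L2^k)^{q/2}}{\sqrt{q!}}\,\frac{a_k^{l-q}}{(l-q)!}.$$
Let $W_k=\sum_{l\le d_k}\Omega^l|c_{kl}|$. Write $4\gamma^2L2^k=4^{k+1}\cdot\frac12\cdot2\gamma^2L2^{-k}$ and apply the Cauchy–Schwarz inequality to the sum over $q$. This yields
$$\|W_k\|_2\le\sqrt2\;2^{(k+1)d_k}\exp(a_k+\gamma^2L2^{-k}).$$
By independence, $W=\prod_kW_k$ satisfies $\log\|W\|_2\le C\sqrt\gamma L+CK^2$, with $C$ independent of $\gamma$. Fix $\gamma$ so small that $EW^2\le n^{1/10}$ for large $n$.

Each $\Pi_k$ has constant term 1, so Lemma 3.1(a) gives
$$\|\tilde F-f\|\le W(\|F-f\|+Cr_n).$$
Let $F_0$ be the empirical distribution function of the $Y_i-\tilde m$, $i\in B_K$. Then $\|F-f\|\le C\|F_0-EF_0\|$. On $B_K$ the function $m$ varies by at most $8r_n$, and $|B_K|\ge\beta^{-2}/2$. Monotonicity, the bound $g\le1$ and Lemma 3.1(b) thus give $E\|F-f\|^2\le C\beta^2$. As $W$ and $F$ are independent,
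$$E\|\tilde F-E\tilde F\|^2\le Cn^{1/10}\beta^2.$$

**Step 5: averaging.** Average $\tilde F$ over the retained blocks and evaluate the result on the grid $n^{-1}\mathbb Z\cap[-n,n]$. By Lemma 3.1(c), its maximal deviation from its mean on this grid has second moment at most
$$CLn^{1/10}\beta^3\le n^{-1/5}r_n^2 .$$
Let $\tilde G_n(t)$ be the value at the grid point nearest to $t$, truncated to $[0,1]$. The passage to the grid costs at most $1/n$.

Combining this with (3.5) and (3.7), we obtain, uniformly over $\mathcal P$,
$$E\|\tilde G_n-G\|\le Cr_n,\qquad P(\|\tilde G_n-G\|>Cr_n)\le2n^{-1/5}.$$
The second bound is summable over powers of two. Using only the first $2^{\lfloor\log_2n\rfloor}$ observations therefore gives the almost sure assertion. □

### 3.3. Proof of Theorem 2.3

We again condition on the ordered design. Let $\nu=\nu_n=n/L^2$, and let $\Lambda$ be the largest power of two not exceeding $\sqrt\nu$. A *frequency* is one of the numbers $\lambda=2,4,\dots,\Lambda$. Put
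$$\phi(x):=H(x)-H(x/2),\qquad\Delta_\lambda:=G^{[\lambda]}-G^{[\lambda/2]},\qquad A_\lambda:=\|\Delta_\lambda\|.$$
The function $\phi$ is a Schwartz function, and its Fourier transform is supported in $\{1/4\le|\omega|\le1\}$.

**Step 1: the estimator.** Whenever a dyadic interval $Q\subset[0,1]$ contains some, but fewer than $n|Q|/(4L)$, of the remaining design points, delete them. Continue until no deletion is possible. Each dyadic level removes at most $n/(4L)$ points, and at most $\log_2n$ levels are involved. So the remaining index set $S$, and the sets $S_Q=\{i\in S:X_i\in Q\}$, satisfy
$$|S|\ge n/2,\qquad|S_Q|\ge n|Q|/(4L)\quad\text{whenever }S_Q\ne\emptyset. \tag{3.8}$$

A *comb* of frequency $\lambda$ is a function
$$\psi(x)=\sum_{q=0}^{M-1}\phi\big(\lambda(t+qu-x)\big),\qquad t\in\mathbb R,\quad1\le M\le n,\quad\frac1{2\lambda}\le u\le2.$$
A *test* is a comb or a function $H(t-\cdot)$. To the latter we assign $\lambda=M=1$. The family of tests is translation invariant.

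Write $\Psi(s)=E\psi(\varepsilon+s)$. For a comb, $\Psi(s)=\sum_q\Delta_\lambda(t+qu-s)$, and both parts of Lemma 3.1(a) apply to $\Psi$. A *run* is a set $I$ of consecutive elements of $S$. Put
$$w(I,\psi):=\sqrt{|I|ML/\lambda}+L.$$

There is an absolute constant $C_1$ such that, with probability at least $1-2/n$,
$$\Big|\sum_{i\in I}\{\chi(\varepsilon_i)-E\chi(\varepsilon)\}\Big|\le C_1w(I,\psi) \tag{3.9}$$
for all runs $I$, all tests $\psi$, and $\chi\in\{\psi,\psi'/\lambda\}$.

To see this, note that $\|\chi\|\le C$ and $E\chi(\varepsilon)^2\le CM/\lambda$. For $|t|\le4n$, the function $\chi$ is Lipschitz in $(t,u)$ with a constant polynomial in $n$. Bernstein's exponential inequality and a union bound over a net of polynomial size then apply. For $|t|>4n$, the function $\chi$ is constant on $[-n,n]$ up to $O(n^{-2})$, and $P(|\varepsilon|>n)\le n^{-2}$. In that case (3.9) holds as soon as $\max_i|\varepsilon_i|\le n$.

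Call a 1-Lipschitz function $f$ *admissible* if its residuals $e_i=Y_i-f(X_i)$ satisfy $\sum_{i\in S}e_i=0$ and if, for each test $\psi$, there is a number $z_\psi$ such that
$$\Big|\sum_{i\in I}\{\psi(e_i)-z_\psi\}\Big|\le C_1w(I,\psi)\quad\text{for all runs }I. \tag{3.10}$$
The admissible vectors $(e_i)_{i\in S}$ form a compact set. Take the lexicographically first one and define
$$G_n^*(t):=\frac1{|S|}\sum_{i\in S}H\big(\Lambda(t-e_i)\big),$$
truncated to $[0,1]$. If the set is empty, let $G_n^*=0$.

From now on assume (3.9). Then $m+\bar\varepsilon$ is admissible, where $\bar\varepsilon$ is the mean error over $S$, so the set is not empty.

**Step 2: consequences of admissibility.** For the chosen $f$, the function $D=m-f$ is 2-Lipschitz. Put $D_i=D(X_i)$, so that $e_i=\varepsilon_i+D_i$, and let
$$R:=\max_{i,j\in S}|D_i-D_j|\le2.$$

Let $Q$ be dyadic with $|Q|\le1/\lambda$, and number $S_Q$ as $1,\dots,p$. With $\xi_i(s)=\psi(\varepsilon_i+s)-\Psi(s)$, summation by parts gives
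$$\sum_{i=1}^p\xi_i(D_i)=\sum_{i=1}^p\xi_i(D_p)-\sum_{j=1}^{p-1}\int_{D_j}^{D_{j+1}}\sum_{i\le j}\xi_i'(s)\,ds.$$
Since $\sum_j|D_{j+1}-D_j|\le2/\lambda$, (3.9) yields
$$\Big|\sum_{i\in S_Q}\{\psi(e_i)-\Psi(D_i)\}\Big|\le3C_1w(S_Q,\psi). \tag{3.11}$$

Let $\mathrm{av}_Q$ denote the average over $i\in S_Q$. Apply (3.8), (3.10) and (3.11) to all translates of $\psi$. For dyadic $Q,Q'$ of equal length $\ell\le1/\lambda$, with $S_Q$ and $S_{Q'}$ nonempty, we obtain
$$\|\mathrm{av}_Q\Psi(\cdot+D_i)-\mathrm{av}_{Q'}\Psi(\cdot+D_i)\|\le C\Big\{\sqrt{\frac M{\lambda\nu\ell}}+\frac1{\nu\ell}\Big\}. \tag{3.12}$$

Now let $\psi$ be a comb, and suppose that $x=|D_i-D_j|\in(0,1/\lambda]$ for some $i,j\in S$. Take $Q\ni X_i$ and $Q'\ni X_j$ of length $\ell\in(x/32,x/16]$. The left side of (3.12) is then at least $\|\Psi(\cdot+x)-\Psi\|-x\|\Psi'\|/4$. By Taylor's formula and Lemma 3.1(a),
$$\|\Psi(\cdot+x)-\Psi\|\ge x\|\Psi'\|/2,\qquad\|\Psi'\|\ge c\lambda\|\Psi\|.$$
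Hence
$$\lambda x\|\Psi\|\le C\Big\{\sqrt{\frac M{\lambda\nu x}}+\frac1{\nu x}\Big\}. \tag{3.13}$$
Multiplying by $\lambda x\le1$ and using $\lambda\le\sqrt\nu$, we also get
$$\lambda^2x^2\|\Psi\|\le C\sqrt{M/\nu}. \tag{3.14}$$

Let $\mathcal I_n(\lambda)$ be the supremum of $\lambda^3\|\Psi\|^2/M$ over combs of frequency $\lambda$. It plays the role of a Fisher information for location. It depends only on $G$, $\lambda$ and $n$, and it is nondecreasing in $n$.

**Lemma 3.3.** *There is an absolute constant $C_2$ such that, under (3.9), for every frequency $\lambda$:*

(i) $\nu R^3\le C_2$;

(ii) *if $\nu^{-1/2}\le R\le1/\lambda$, then $\nu R^3\,\mathcal I_n(\lambda)\le C_2$;*

(iii) *if $R>1/\lambda$, then $\mathcal I_n(\lambda)\ge\lambda^3\nu A_\lambda^4/C_2$.*

*Proof.* Choose $i,j\in S$ with $D_i-D_j=R$. We may assume $R>0$.

(i) Use (3.12) with $\psi=H(t-\cdot)$ and with intervals of length of order $\nu^{-1/3}$ containing $X_i$ and $X_j$. This gives $\|G^{[1]}(\cdot+R)-G^{[1]}\|\le C\nu^{-1/3}$. Since $E\varepsilon^2\le1$, there is an absolute $t_0$ such that $G^{[1]}\le1/4$ on $(-\infty,-t_0]$ and $G^{[1]}\ge3/4$ on $[t_0,\infty)$. Crossing $[-t_0,t_0]$ in steps of length $R$ shows that the same norm is at least $cR$.

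(ii) Take $x=R$ in (3.13). As $\lambda\le1/R\le\nu R$, the first term in braces dominates the second. Squaring gives the claim.

(iii) Take $Q\ni X_i$ and $Q'\ni X_j$ of length $1/(8\lambda)$. Let $\bar D_Q$ and $\bar D_{Q'}$ be the averages of $D$ over $S_Q$ and $S_{Q'}$. Then
$$u:=\bar D_Q-\bar D_{Q'}\in[1/(2\lambda),2].$$
The oscillation $x$ of $D$ over $S_Q$ is at most $1/(4\lambda)$, so it satisfies (3.14). The same holds for $Q'$. Expand each average in (3.12) to second order about $\bar D_Q$ or $\bar D_{Q'}$. The linear terms vanish, and (3.14) bounds the remainders. Thus, for every comb of frequency $\lambda$,
$$\|\Psi(\cdot+u)-\Psi\|\le C_3\sqrt{M/\nu}.$$
Choose the comb with spacing $u$. The difference telescopes, and we find
$$\|\Delta_\lambda(\cdot+Mu)-\Delta_\lambda\|\le C_3\sqrt{M/\nu},\qquad1\le M\le n.$$

We may assume $A_\lambda>0$. Let $t$ maximize $|\Delta_\lambda|$, and put $M=\lceil\nu A_\lambda^2/(4C_3^2)\rceil$, which is at most $n$. For $0\le q<M$, the numbers $\Delta_\lambda(t+qu)$ all have the same sign and absolute value at least $A_\lambda/2$. The corresponding comb has $\|\Psi\|\ge MA_\lambda/2$. Hence
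$$\mathcal I_n(\lambda)\ge\lambda^3MA_\lambda^2/4\ge\lambda^3\nu A_\lambda^4/(16C_3^2).\qquad\square$$

**Step 3: bad sample sizes cannot persist.** Call $n$ *bad* if there is a number $R>0$ that satisfies (i)–(iii) for all frequencies and is such that, for some frequency $\lambda$,
$$\lambda R>1\quad\text{and}\quad\nu_nA_\lambda^2>2C_2. \tag{3.15}$$
This is a deterministic property of $G$ and $n$.

Let $\mathcal N$ be the set of powers of two in $[N,N^{3/2}]$, with least element $n_0$ and greatest element $n_*$. Suppose that every $n\in\mathcal N$ is bad, with witnesses $R_n$ and $\lambda_n$. Note that $R_n>1/\lambda_n\ge\nu_n^{-1/2}$.

Let $p$ be the greatest element of $\mathcal N$ such that
$$\nu_nR_n^3\le C_2(\nu_{n_0}/\nu_p)^2\quad\text{for all }n\in\mathcal N\text{ with }n\ge p. \tag{3.16}$$
It exists, because $n_0$ has this property by (i). Put $\lambda=\lambda_p$, and let $q\ge p$ be the greatest element of $\mathcal N$ with $\lambda R_q>1$. By (3.16),
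$$\nu_q\le C_2\lambda^3(\nu_{n_0}/\nu_p)^2. \tag{3.17}$$
Using (iii) at $q$, then (3.15) at $p$, and then (3.17), we get
$$\mathcal I_q(\lambda)\ge4C_2\lambda^3\nu_q/\nu_p^2\ge4(\nu_q/\nu_{n_0})^2.$$

If $q<n_*$, then (ii) applies with this $\lambda$ at every $n\in\mathcal N$ with $n\ge2q$. Since $\nu_{2q}\le2\nu_q$, it gives
$$\nu_nR_n^3\le C_2/\mathcal I_q(\lambda)\le C_2(\nu_{n_0}/\nu_{2q})^2.$$
This contradicts the maximality of $p$. So $q=n_*$, and (3.17) together with $\lambda^2\le\nu_p$ gives
$$\nu_{n_*}\le C_2\,\nu_{n_0}^{3/2}.$$
But $\nu_{n_*}\ge cN^{3/2}/\log^2N$, whereas $\nu_{n_0}^{3/2}\le CN^{3/2}/\log^3N$. Therefore, for $N$ beyond an absolute constant, some $n\in\mathcal N$ is not bad.

**Step 4: the error when $n$ is not bad.** We have $H(\Lambda y)=H(y)+\sum_\lambda\phi(\lambda y)$, a sum of at most $CL$ terms. For each term, sum (3.11) with $M=1$ over the dyadic intervals of length $1/\lambda$. By the Cauchy–Schwarz inequality, the total is at most $C(\sqrt{nL}+\lambda L)\le C\sqrt{nL}$. Before truncation, $G_n^*$ is thus within $CL^{3/2}n^{-1/2}$ of
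$$\frac1{|S|}\sum_{i\in S}\Big\{G^{[1]}(\cdot-D_i)+\sum_\lambda\Delta_\lambda(\cdot-D_i)\Big\}.$$

Replace every $D_i$ by the average $-\bar\varepsilon$ of these numbers. The resulting errors are as follows.

- For $G^{[1]}$, Taylor's formula and (i) bound the error by $CR^2\le C\nu^{-2/3}$.
- For $\lambda R\le1$, Taylor's formula and (3.14) bound it by $\lambda^2R^2A_\lambda\le C\nu^{-1/2}$.
- For $\lambda R>1$, it is at most $2A_\lambda\le C\nu^{-1/2}$, by Lemma 3.3 and because $n$ is not bad.

What remains is $G^{[\Lambda]}(\cdot+\bar\varepsilon)$, which is within $C/\Lambda+|\bar\varepsilon|$ of $G$ by (3.4). So, under (3.9),
$$\|G_n^*-G\|\le CL^2n^{-1/2}+|\bar\varepsilon|.$$
Finally, $E|\bar\varepsilon|\le\sqrt{2/n}$, and (3.9) fails with probability at most $2/n$. This proves (2.4). Fatou's lemma, along an infinite sequence of sample sizes that are not bad, gives the last assertion of the theorem. □
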